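# The Price of Fidelity in Synthetic Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rebalancing guarantees of Xia and Klusowski charge a synthetic generator for its total variation distance from the minority distribution. Yet bootstrapping, which is at distance one, attains the oracle rate. We determine the best worst-case excess risk attainable at every distance $\varepsilon\in(0,1)$. Consider $\beta$-Hölder densities in dimension $d>2\beta$, with $n$ minority samples and a function class whose oracle rate $v/n$ is polynomially faster than $n^{-2\beta/d}$. The optimal risk is, up to constants, a weighted geometric mean of these two rates. The weight depends on $\varepsilon$ only through $\lceil 1/\varepsilon\rceil$, so the exponent is a staircase with jumps at $1,\frac12,\frac13,\dots$. In particular, every generator that stays bounded away from distance one suffers a curse of dimensionality, even on classes of three functions. The optimum is attained by a generator that samples near rare tight clusters of exactly $\lceil 1/\varepsilon\rceil$ observations.

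## 1 Introduction

A hospital with a few hundred cases of a rare disease, or a bank with a few hundred confirmed frauds, will often enlarge the rare class with synthetic records before fitting a classifier. The generator is commonly built once, judged by how closely it imitates real data, and reused with whichever classifiers are tried later. Xia and Klusowski [XK26] support this practice by bounding the excess risk by an oracle term plus a *cost of transfer*, a divergence between the synthetic and true minority distributions.

We ask how far such guarantees can be improved, whether by a better analysis or by a better generator. The obstacle turns out to be fidelity itself. Keeping the generator within a fixed total variation distance $\varepsilon<1$ of the truth forces a polynomial loss relative to bootstrapping, and the loss grows as $\varepsilon$ shrinks. We find it up to constant factors.

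## 2 Background

### 2.1 Problem setting

Fix $0<\beta<d/2$. Let $\mathcal H$ be the set of periodic densities $p$ on $[0,1)^d$ with $p\ge 1/2$ and $\|p-1\|_{C^\beta}\le1$, so that also $p\le 2$. The Hölder norm controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorm of the highest ones.

We condition on the labels. The data are $n$ minority samples $X_i\sim P_1$ and $N_0\ge 2n$ majority samples $X_i^0\sim P_0$, all independent, with densities $p_1,p_0\in\mathcal H$. The target distribution $Q$ weights the classes equally, and its regression function is $f^*=p_1/(p_0+p_1)$.

A *generator* is any sequence of randomized rules mapping the data to a probability measure $\hat P$ on $[0,1)^d$. It may know $n$, $\beta$ and the size of the function class. Like the generators analyzed in [XK26], it does not see the class itself. Their rebalancing algorithm draws $J=N_0-n$ independent samples $\tilde X_j\sim\hat P$ and returns a minimizer $\hat f$, over a class $\mathcal F$, of

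$$
\hat R(f)=\frac1{2N_0}\Big\{\sum_{i=1}^{N_0}\ell(0,f(X_i^0))+\sum_{i=1}^n\ell(1,f(X_i))+\sum_{j=1}^J\ell(1,f(\tilde X_j))\Big\}.
$$

We take $\ell$ to be the cross-entropy loss. Classes consist of measurable functions with values in $[1/10,9/10]$ and contain $f^*$. The boundedness, Lipschitz and strong convexity conditions that [XK26] place on the loss then hold. Write $\mathcal E(f)=\mathbb E_Q[\ell(Y,f(X))-\ell(Y,f^*(X))]$. We assess a generator by

$$
\mathrm{TV}_n=\sup_{p_0,p_1\in\mathcal H}\mathbb E\,d_{\rm TV}(\hat P,P_1),
\qquad
\mathrm{Risk}_{n,v}=\sup_{p_0,p_1\in\mathcal H}\ \sup_{|\mathcal F|\le 2^v+1}\mathbb E\,\mathcal E(\hat f).
$$

Throughout, $v=v_n$ is an integer with $1\le v\le n^{1-2\beta/d-\delta}$ for a fixed $\delta>0$.

### 2.2 Density estimation and bootstrapping

To preview the answer, take $\beta=1$, $d=10$ and $v=1$. For a rate-optimal density estimator, the total variation bound of [XK26, Theorem 1] gives an excess risk of order $n^{-1/12}$. Their $\chi^2$ bound [XK26, Theorem 2] can give at best $n^{-1/6}$, by the minimax theory of density estimation [Tsy09]. The best risk over all generators is as follows.

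| Limit of $\mathrm{TV}_n$ allowed | $1$ | $[\frac12,1)$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ | $0$ |
|---|---|---|---|---|---|
| Best $\mathrm{Risk}_{n,1}$ | $O(n^{-1})$ | $\asymp n^{-1/3}$ | $\asymp n^{-3/11}$ | $\asymp n^{-1/4}$ | $n^{-1/5+o(1)}$ |

The first entry is attained by bootstrapping.

### 2.3 Related work

Upper bounds for SMOTE and kernel oversampling appear in [AKPS25, XK26]. Lyu et al. [LMZZ25] bound the bias of SMOTE from below under a drift condition on the loss. Ma, Lyu and Zhang [MLZ26] prove parametric minimax lower bounds for score-based metrics, and Xu, Sun and Cheng [XSC23] show that fidelity is not necessary for downstream accuracy. These results do not quantify what is lost by requiring fidelity.

The closest classical result is due to Bickel and Ritov [BR03]. They show that an estimator attaining the minimax global rate cannot also be efficient, uniformly, for the expectations of all bounded functions. Our hypothesis is much weaker, since the generator need not even be consistent, and we obtain the optimal rate.

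The closest recent work is [CUC26], which studies the price of forbidding a generator to copy its training data. It considers rules that weight cells by their counts. It shows that first-order unbiasedness fixes the mean count of the output cell, and that this requirement constrains every generator. Lemma 2 below is a form of that principle, and our generator uses count weights of that kind. The criterion in [CUC26] is the distance from the *average* output law to the data law, which does not register the fluctuations of $\hat P$. A classifier is trained on a single realization of $\hat P$, and our rates come from balancing its fluctuations against its bias.

Two techniques are borrowed. Differentiating an approximate unbiasedness identity under a prior is the fingerprinting, or score attack, argument from privacy [DSSUV15, CWZ23]. Using coincidences at scales far below $n^{-1/d}$ goes back to the estimation of quadratic functionals [BR88, RLTV08].

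### 2.4 Our contributions

- **A lower bound for all generators.** Theorem 1 bounds the excess risk at every fixed total variation level, including its dependence on the size of the class. It uses only how often the generator nearly copies an observation.
- **A matching generator.** Theorem 2 attains the bound up to constants, for every level and every $\beta<d/2$.
- **A limit for both costs of transfer.** Corollary 1 shows that a vanishing total variation cost, or merely a bounded $\chi^2$ cost, forces the rate $n^{-2\beta/d-o(1)}$.

### 2.5 Paper organization and notation

**Paper organization:** Section 3 states the lower bound and Section 4 gives the construction. Section 5 discusses their scope, and Section 6 contains the proofs.

**Notation:** We write $Pg=\int g\,dP$. The norms $\|\cdot\|_q$ refer to Lebesgue measure, and $|\cdot|$ is Euclidean length. Constants $c,C$ may depend on $d,\beta,\delta$ and on $\varepsilon$ or $r$, but not on $n,N_0,v$ or the generator.

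## 3 Limits of rebalancing

For an integer $r\ge1$, define

$$
\alpha=\min\Big\{\beta,\frac{2(d+\beta)}{d+2}\Big\},\qquad
w_r=\frac{2\alpha}{2\alpha+(r-1)d},\qquad
\rho_r=\Big(\frac vn\Big)^{w_r}\big(n^{-2\beta/d}\big)^{1-w_r}.
$$

Note that $\alpha=\beta$ exactly when $\beta\le2$. In that case, and for $v=1$, we have $\rho_r=n^{-2r\beta/(2\beta+(r-1)d)}$.

### 3.1 Some intuition

The following calculation is informal. Write $p_1=\bar p(1+u)$, where $\bar p$ is a smooth estimate and $u$ is structure too fine for it to resolve. Suppose we bootstrap with probability $\varepsilon$ and sample from $\bar p$ otherwise. The mean density is $\bar p(1+\varepsilon u)$, so a fixed fraction of $u$ is lost.

Clusters of $r$ nearby observations occur with intensity proportional to $p_1^r$, and so respond $r$ times as strongly to $u$. Spending the same probability on these clusters gives

$$
\bar p\,\{1-\varepsilon+\varepsilon(1+u)^r\}\approx\bar p\,(1+r\varepsilon u).
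$$

This recovers $u$ when $\varepsilon=1/r$. Clusters of diameter $h$ leave a squared bias $h^{2\beta}$ if $\beta\le 2$. There are only about $n(nh^d)^{r-1}$ of them, and this number becomes the effective sample size. Balancing the two errors gives $\rho_r$.

### 3.2 Excess risk lower bounds

Let $O$ be the set of points within distance $(n\log n)^{-1/d}$ of a minority observation. Define the *copy rate* $\mathrm{Copy}_n=\sup_{p_0,p_1}\mathbb E\hat P(O)$. Since $P_1(O)\le C/\log n$,

$$
\mathrm{Copy}_n\le \mathrm{TV}_n+C/\log n .
$$

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $r=\lceil1/\varepsilon\rceil$. There is $c>0$ such that every generator with $\limsup_n\mathrm{Copy}_n\le\varepsilon$, and hence every generator with $\limsup_n \mathrm{TV}_n\le\varepsilon$, satisfies*

$$
\mathrm{Risk}_{n,v}\ge c\,\rho_r\qquad\text{for all large }n.
$$

The proof is in Section 6.1.

**The staircase:** The proof shows that an accurate synthetic point must, on average, have almost one observation very close to it. If only a fraction $\varepsilon<1/(r-1)$ of synthetic points have any such neighbor, then a fixed fraction must have at least $r$. The jumps occur because the number of neighbors is an integer.

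**The change at $\beta=2$:** A nonnegative weighting of clusters can cancel only the linear term of the bias. Cancelling further terms requires removing mass near the data, and a probability measure has only a bounded density available to remove. This replaces $\beta$ by $\alpha$.

**Majority data:** The bound holds for arbitrarily large $N_0$, and even when $P_0$ is known.

## 4 Collision sampling

### 4.1 An optimal generator

For $r\ge2$, define the scales

$$
\lambda_*=\big(v\,n^{2\beta/d-1}\big)^{\frac d{2\alpha+(r-1)d}},\qquad
h=\big\lceil (n/\lambda_*)^{1/d}\big\rceil^{-1},\qquad \lambda=nh^d .
$$

Put $t_*=h$ if $\beta\le2$, and $t_*=(h^2/n)^{1/(d+2)}$ if $\beta>2$. Substitution gives $\lambda\le n^{-c}$ and

$$
\big(h^2t_*^{\beta-2}\big)^2=n^{-2\beta/d}\lambda^{2\alpha/d}\asymp\frac v{n\lambda^{r-1}}\asymp\rho_r. \tag{1}
$$

For $\beta>2$ we also have

$$
nt_*^d=h^2/t_*^2=\lambda^{2/(d+2)}. \tag{2}
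$$

Partition $[0,1)^d$ into cubes $A_j$ of side $h$, with centers $a_j$. Let $\Lambda_j$ be the periodic version of $x\mapsto\prod_{l=1}^d(1-|x_l-a_{jl}|/h)_+$. Then $\sum_j\Lambda_j=1$ and $\int\Lambda_j=h^d$. For a function $g$, let $g_j$ be its average on $A_j$, and put $Sg=\sum_jg_j\Lambda_j$.

Fix a smooth, compactly supported kernel $\varphi$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Kernel estimators with bandwidth $t$ use $\varphi_t$, the periodization of $t^{-d}\varphi(\cdot/t)$.

> **Algorithm 1: Collision sampler of order $r$**
>
> 1. From the first $\lfloor n/2\rfloor$ minority samples, form the kernel estimator with bandwidth $n^{-1/(2\beta+d)}$. Clip it to $[1/2,2]$ to obtain $\bar p$. Put $\mu_j=\lambda\bar p_j/4$.
> 2. Draw $\Pi\sim\mathrm{Poisson}(n/4)$. Let $n_j$ count how many of the next $\Pi$ minority samples lie in $A_j$.
> 3. Set
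> $$W_j=\frac{\mathbf 1\{n_j=r\}}{e^{-\mu_j}\mu_j^r/r!},\qquad q=\sum_j\bar p_j\Big(1+\frac{W_j-1}{r-\mu_j}\Big)\Lambda_j .$$
> 4. If $\beta\le2$, set $z=0$. Otherwise set $z=\hat p_t-S\hat p_t$, where $\hat p_t$ is the kernel estimator from all $n$ samples with bandwidth $t=C_1t_*$, for a large constant $C_1$.
> 5. If $\Pi>n/2$ or $\|z\|_\infty>1/12$, return the uniform distribution. Otherwise return the density proportional to $q+z$.

Since $\mu_j\le1/2$, we have $q\ge1/6$, so the output is a probability density.

**Theorem 2.** *For every $r\ge2$, the collision sampler of order $r$ satisfies*

$$
\mathrm{TV}_n\le\frac1r+o(1)\qquad\text{and}\qquad \mathrm{Risk}_{n,v}\le C\rho_r .
$$

*Bootstrapping satisfies the same bounds with $r=1$.*

The proof is in Section 6.3. The last sentence is essentially the bootstrap guarantee of [XK26], and is included for comparison. Together, the two theorems show that **the optimal risk at total variation level $\varepsilon\in(0,1)$ is of order $\rho_{\lceil1/\varepsilon\rceil}$.**

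**Corollary 1.** *Suppose that $\mathrm{TV}_n\to0$, or that $\sup_n\sup_{p_0,p_1}\mathbb E\,\chi^2(\hat P;P_1)<\infty$. Then*

$$\mathrm{Risk}_{n,1}\ge n^{-2\beta/d-o(1)}.$$

*Conversely, some generator with $\mathrm{TV}_n\to0$ has $\mathrm{Risk}_{n,1}\le n^{-2\beta/d}$ for all large $n$.*

### 4.2 Practical takeaways

In [XK26], the scale $n^{-1/d}$ enters through the nearest neighbors used by SMOTE. Corollary 1 shows that the same scale limits every density estimator and diffusion model that is uniformly consistent over $\mathcal H$. Their recommendation of bootstrapping over SMOTE therefore extends, in the worst case, to all of these generators.

A small cost of transfer is sufficient for consistency, but minimizing it does not select the best generator. Each time the permitted distance drops below the reciprocal of an integer, the best attainable risk becomes polynomially worse.

## 5 Discussion

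Our rates are worst-case over function classes, and the unfavorable competitors to $f^*$ vary on fine scales. Such classes are allowed in the two general theorems of [XK26]. Restricting to smooth classes, or showing the class to the generator, may permit faster rates.

The collision sampler is tuned using $\beta$ and $v$, and we make no claim about its accuracy at small sample sizes. Adaptation to these parameters is open. So is the shape of each jump when $\mathrm{TV}_n$ is required to approach $1/r$ from below at a given speed.

## 6 Proofs

### 6.1 Proof of Theorem 1

Take $p_0\equiv1$, and write $p,P$ for $p_1,P_1$. Define

$$
b=\sup_{p\in\mathcal H}\ \sup_\Psi\ \mathbb E\max_{\psi\in\Psi}(\hat P-P)\psi ,
$$

where $\Psi$ ranges over nonrandom collections of at most $2^v$ measurable functions with $|\psi|\le1$. Let $\tilde X\sim\hat P$. With $h$ as in Section 4.1, let $H(y)=\#\{i:|X_i-y|\le h\}$. We use three lemmas, proved in Section 6.2.

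**Lemma 1.** *We have $b\le C\big(\sqrt{\mathrm{Risk}_{n,v}}+\sqrt{v/n}\big)$.*

**Lemma 2.** *For each $\eta\in(0,1/2)$ there is $C_\eta$ such that, whenever $t\ge h$ and $1/t$ is an integer,*

$$
\sup_{p\in\mathcal H}\mathbb EH(\tilde X)\ge1-3\eta-C_\eta\Big(\frac{nt^{d+2}}{h^2}+\frac b{h^2t^{\beta-2}}\Big).
$$

**Lemma 3.** *We have $\sup_{p\in\mathcal H}\mathbb EH(\tilde X)\le(r-1)\,\mathrm{Copy}_n+C(b^2/\rho_r)^{1/4}+o(1)$.*

Since $(r-1)\varepsilon<1$, we may take $\eta=(1-(r-1)\varepsilon)/5$. If $\beta\le2$, choose $t=h$, so that $nt^{d+2}/h^2=\lambda\to0$. If $\beta>2$, choose $t=1/\lceil C_2/t_*\rceil$ with $C_2$ a large constant. Then $nt^{d+2}/h^2\le C_2^{-(d+2)}$, and $t\ge h$ for large $n$ by (2).

In both cases $t\asymp t_*$, and $C_\eta nt^{d+2}/h^2\le\eta$ for large $n$. Put $x=b/\sqrt{\rho_r}$. Lemmas 2 and 3, together with (1), give

$$
1-4\eta-Cx\le1-5\eta+C\sqrt x+o(1).
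$$

Hence $x\ge c$ for large $n$. By (1), $v/n=o(\rho_r)$, so Lemma 1 completes the proof. ∎

### 6.2 Proof of auxiliary lemmas for Theorem 1

Pinsker's inequality and the bounds $p_0,p_1\ge1/2$ give

$$
\mathcal E(f)\ge\|f-f^*\|_2^2. \tag{3}
$$

#### 6.2.1 Proof of Lemma 1

Replacing $\psi$ by $(\psi+2)/3$ divides $(\hat P-P)\psi$ by three. We may therefore assume $1/3\le\psi\le1$ for all $\psi\in\Psi$.

The logit of $f^*$ is $\log p$. For $x\in(0,1]$, let $f_\psi$ have logit $\log p+x(1+p)\psi/3$. The added term lies in $[x/6,x]$. Thus $f_\psi$ takes values in $[1/10,9/10]$, and $\mathcal E(f_\psi)\ge cx^2$ by (3).

As functions of the logit, the losses for labels one and zero have derivatives $-1/(1+p)$ and $p/(1+p)$ at $\log p$. Their second derivatives are at most $1/4$ everywhere. Therefore

$$
\hat R(f_\psi)-\hat R(f^*)\le-\frac x6\,T(\psi)+\frac{x^2}8,
$$

where

$$
T(\psi)=\frac1{N_0}\Big\{\sum_{i=1}^n\psi(X_i)+\sum_{j=1}^J\psi(\tilde X_j)-\sum_{i=1}^{N_0}(p\psi)(X_i^0)\Big\}\le1 .
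$$

Use the class $\{f^*\}\cup\{f_\psi:\psi\in\Psi\}$. If $\max_\psi T(\psi)\ge x$, then $f^*$ is not a minimizer, and so $\mathcal E(\hat f)\ge cx^2$. The generator does not see the class, so the law of $T$ does not depend on $x$. Hence

$$
\mathbb P\big(\max_\psi T(\psi)\ge x\big)\le \min\{1,\ C\,\mathrm{Risk}_{n,v}/x^2\}\qquad\text{for all }x\in(0,1].
$$

Integrating gives $\mathbb E\max_\psi T(\psi)\le C\sqrt{\mathrm{Risk}_{n,v}}$.

Now center each of the three sums in $T$, the second conditionally on $\hat P$. This gives $T(\psi)=(J/N_0)(\hat P-P)\psi+\xi(\psi)$. Hoeffding's maximal inequality, applied to each centered sum, gives $\mathbb E\max_\psi|\xi(\psi)|\le C\sqrt{v/N_0}$. The claim follows because $J/N_0\ge1/2$. ∎

#### 6.2.2 Proof of Lemma 2

**A test kernel:** Partition $[0,1)^d$ into cubes $\Omega_j$ of side $t$. Let $u(x)\in[0,1)^d$ be the rescaled position of $x$ within its cube. Choose a smooth $\zeta$, compactly supported in $(0,1)^d$, with $0\le\zeta\le1$ and $\int\zeta^2\ge1-\eta$.

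Put $M=t^2/h^2\ge1$ and $D=d+2$. Define functions that vanish off $\Omega_j$ and are given on $\Omega_j$ by

$$
\begin{aligned}
(\phi_{jl})_{l\le D}&=\zeta(u)\,\big(1,\ u_1,\dots,u_d,\ |u|^2\big),\\
(\psi_{jl})_{l\le D}&=\zeta(u)\,\big(1-M|u|^2,\ 2Mu_1,\dots,2Mu_d,\ -M\big).
\end{aligned}
$$

Then $|\psi_{jl}|\le DM$. The kernel $K(x,y)=\sum_{j,l}\phi_{jl}(x)\psi_{jl}(y)$ equals

$$\zeta(u(x))\,\zeta(u(y))\,\big(1-|x-y|^2/h^2\big)$$

when $x$ and $y$ share a cube, and is zero otherwise. With $k(y)=\int K(x,y)\,dx$, it follows that

$$
K(x,y)\le\mathbf 1\{|x-y|\le h\},\qquad \int K(y,y)\,dy\ge1-\eta,\qquad |k|\le dMt^d. \tag{4}
$$

**Differentiating the bias:** Put $\bar\phi_{jl}=\phi_{jl}-\int\phi_{jl}$. For coefficients $\theta_{jl}\in[-1,1]$, let

$$
p_\theta=1+a\sum_{j,l}\theta_{jl}\bar\phi_{jl},\qquad a=c_\eta t^\beta .
$$

For $c_\eta$ small, $\|p_\theta-1\|_{C^\beta}\le\eta$. Thus $p_\theta\in\mathcal H$ and $p_\theta\ge1-\eta$.

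The bias $F_{jl}(\theta)=\mathbb E_\theta(\hat P-P_\theta)\psi_{jl}$ is a polynomial in $\theta$. Differentiating the likelihood gives

$$
\frac1a\,\frac{\partial F_{jl}}{\partial\theta_{jl}}
=\mathbb E_\theta\Big[\psi_{jl}(\tilde X)\sum_{i=1}^n\frac{\bar\phi_{jl}(X_i)}{p_\theta(X_i)}\Big]-\int\bar\phi_{jl}\psi_{jl}.
$$

Given any $I_j\in\{0,1\}$, let $I(y)=I_j$ on $\Omega_j$. Summing and using (4),

$$
\begin{aligned}
\frac1a\sum_{j,l}I_j\frac{\partial F_{jl}}{\partial\theta_{jl}}
&=\mathbb E_\theta\Big[I(\tilde X)\sum_i\frac{K(X_i,\tilde X)-k(\tilde X)}{p_\theta(X_i)}\Big]-\int I(y)\{K(y,y)-k(y)\}\,dy\\
&\le\frac{\mathbb E_\theta H(\tilde X)+2ndMt^d}{1-\eta}-\int I(y)K(y,y)\,dy .
\end{aligned} \tag{5}
$$

**Averaging over a prior:** Draw the blocks $\theta_j\in[-1,1]^D$ independently, as follows. With probability $1-\eta$, let $\theta_j$ be uniform on the cube and set $I_j=1$. Otherwise let it be uniform on the boundary of the cube and set $I_j=0$.

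Put $\nu_{jl}=\theta_{jl}\mathbf 1\{|\theta_{jl}|=1\}$. Let $F_\pm$ be the mean of $F_{jl}$ given that $\theta_j$ lies on the face $\theta_{jl}=\pm1$. Each face has probability $\eta/(2D)$, so the fundamental theorem of calculus gives

$$
\mathbb E\Big[I_j\frac{\partial F_{jl}}{\partial\theta_{jl}}\Big]
=\frac{1-\eta}2(F_+-F_-)=\frac{(1-\eta)D}\eta\,\mathbb E[\nu_{jl}F_{jl}].
$$

Almost surely, each block has at most one nonzero $\nu_{jl}$. The function $\sum_{j,l}\nu_{jl}\psi_{jl}$ is then bounded by $DM$, and it is nonrandom given $\theta$. By the definition of $b$, we get $\sum_{j,l}\nu_{jl}F_{jl}(\theta)\ge-DMb$.

The prior mean of the left side of (5) is thus at least $-D^2Mb/(\eta a)$. The prior mean of the last integral in (5) is at least $(1-\eta)^2$. Consequently

$$
\sup_\theta\mathbb E_\theta H(\tilde X)\ge(1-\eta)^3-2ndMt^d-\frac{D^2Mb}{\eta a}.
$$

Substituting $M$ and $a$ proves the lemma. ∎

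#### 6.2.3 Proof of Lemma 3

Let $O_k=\{y:H(y)\ge k\}$, so that $\mathbb EH(\tilde X)=\sum_{k=1}^n\mathbb E\hat P(O_k)$. For large $n$ we have $O_1\subset O$. The terms with $k<r$ therefore total at most $(r-1)\mathrm{Copy}_n$.

Let $V_k$ count the minority observations that have at least $k-1$ others within distance $2h$. The balls of radius $h$ about these observations cover $O_k$, and a union bound gives $\mathbb EV_k\le n(C\lambda)^{k-1}$.

Since $\lambda\le n^{-c}$, there is a constant $k_0$ with $\mathbb EV_{k_0}\le n^{-2}$ for large $n$. The terms with $k\ge k_0$ total at most $n\,\mathbb P(V_{k_0}\ge1)\le1/n$. As the sets $O_k$ decrease, it remains to prove

$$
\mathbb E\hat P(O_r)\le C(b^2/\rho_r)^{1/4}+o(1). \tag{6}
$$

The set $O_r$ lies in a union $U$ of $L\le3^dV_r$ of the cubes $A_j$, and $P(U)\le C\lambda$. Independently of everything else, give each cube an independent uniform sign $\tau_j$ and an independent uniform label $\pi_j\in\{1,\dots,v\}$. Define

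$$
\psi_\omega=\sum_j\omega_{\pi_j}\tau_j\mathbf 1_{A_j}\quad(\omega\in\{\pm1\}^v),
\qquad
\Gamma=\mathbb E_{\tau,\pi}\max_\omega(\hat P-P)\psi_\omega .
$$

Then $\Gamma\ge0$, and $\mathbb E\Gamma\le b$ by Fubini's theorem.

To bound $\Gamma$ from below, fix the data and $\hat P$. Choose $\omega_s$ to be the sign of the sum of the $\tau_j$ over the cubes in $U$ with label $s$, with $\operatorname{sign}(0)=1$. For a cube outside $U$, the coefficient $\omega_{\pi_j}\tau_j$ has mean zero.

For a cube inside $U$, let $L_j$ be the number of cubes in $U$ carrying its label. By symmetry and Khintchine's inequality, the mean of $\omega_{\pi_j}\tau_j$ given the labels is

$$
\mathbb E_\tau|\tau_1+\dots+\tau_{L_j}|\,/\,L_j\ \ge\ (3L_j)^{-1/2}.
$$

After averaging over the labels, this mean is the same for every cube in $U$. Since $\mathbb E_\pi L_j\le1+L/v$, Jensen's inequality shows that it is at least $\kappa^{-1/2}$, where $\kappa=3(1+L/v)$. Hence

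$$
\hat P(U)\le P(U)+\min\{1,\kappa^{1/2}\Gamma\}.
$$

Finally, $\min\{1,x\}\le\sqrt x$ and the Cauchy–Schwarz inequality give

$$
\mathbb E\min\{1,\kappa^{1/2}\Gamma\}\le\mathbb E[\kappa^{1/4}\Gamma^{1/2}]\le(\mathbb E\kappa)^{1/4}\,b^{1/2}.
$$

By (1), $\mathbb E\kappa\le C(1+n\lambda^{r-1}/v)\le C/\rho_r$. This proves (6). ∎

### 6.3 Proof of Theorem 2

The next lemma, proved in Section 6.4, reduces the risk bound to concentration for a single function.

**Lemma 4.** *Let $0<m\le n$, let $B\ge0$ be a random variable, and put $\Delta_s=B+\sqrt{s/m}$. Suppose that for each $s\ge1$ and each measurable $g$ with $|g|\le1$, with probability at least $1-4e^{-s}$,*

$$
|(\hat P-P_1)g|\le C\big(\Delta_s\|g\|_2+\Delta_s^2\big). \tag{7}
$$

*Then $\mathbb E\,\mathcal E(\hat f)\le C(\mathbb EB^2+v/m)$ for every class with $|\mathcal F|\le2^v+1$.*

For bootstrapping, Bernstein's inequality gives (7) with $B=0$ and $m=n$.

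Now let $r\ge2$ and let $n$ be large. Put $p=p_1$ and $m=n\lambda^{r-1}$. When $\Pi>n/2$, define $q$ by extending the minority sample with independent draws from $p$. This does not affect the output. Given $\bar p$, the counts $n_j$ are then independent Poisson variables with means $\mu_j(1+u_j)$, where

$$u_j=p_j/\bar p_j-1\in[-3/4,3].$$

**The exceptional event:** The operator $S$ has a nonnegative kernel that integrates to one in each variable. So $S$ and its adjoint $S^*$ are contractions on $L^1$, $L^2$ and $L^\infty$. Moreover, $Sg(x)$ depends only on the values of $g$ within distance $Ch$ of $x$, and $S$ locally reproduces affine functions. Taylor's theorem gives $\|p-Sp\|_\infty\le Ch^{\min(\beta,2)}$ and, for $g\in C^2$,

$$
|g(x)-Sg(x)|\le Ch^2\sup_{|y-x|\le Ch}|\nabla^2g(y)|. \tag{8}
$$

Suppose $\beta>2$. Applying (8) to each term of $\hat p_t$, with distances measured periodically,

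$$
|z(x)|\le\frac{Ch^2}{nt^{d+2}}\,\#\{i:|X_i-x|\le Ct\}. \tag{9}
$$

The prefactor equals $CC_1^{-(d+2)}$. The count in (9) exceeds an integer $k_1$ for some $x$ with probability at most $n(Cnt^d)^{k_1}$. By (2), this is $O(1/n)$ for a constant $k_1$ that does not depend on $C_1$.

Choose $C_1$ so that $Ck_1C_1^{-(d+2)}\le1/12$. Since also $\mathbb P(\Pi>n/2)\le e^{-cn}$, the event $E$ that Step 5 returns the uniform distribution has probability $O(1/n)$, for every $\beta$. Integrating (9) further gives $\|z\|_1\le Ch^2/t^2\to0$ when $\beta>2$.

**Controlling the bias:** The ratio of two Poisson probabilities is

$$
\mathbb E[W_j\mid\bar p]=(1+u_j)^re^{-\mu_ju_j}=1+(r-\mu_j)u_j+O(u_j^2).
$$

The coefficient of $\Lambda_j$ in $q$ therefore has conditional mean $p_j+O(u_j^2)$. By Jensen's inequality,

$$
\big\|\mathbb E[q\mid\bar p]-Sp\big\|_2^2\le Ch^d\sum_ju_j^4\le C\|\bar p-p\|_4^4 .
$$

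At each point, the unclipped pilot has bias $O(n^{-\beta/(2\beta+d)})$ and fourth central moment $O(n^{-4\beta/(2\beta+d)})$. Clipping only reduces its error, so

$$\mathbb E\|\bar p-p\|_4^4\le Cn^{-4\beta/(2\beta+d)}\le C\rho_r .$$

The last step uses $v\ge1$ and $w_r\le2\beta/(2\beta+d)$.

If $\beta\le2$, then $\|Sp+\mathbb Ez-p\|_\infty\le Ch^\beta$. If $\beta>2$, then

$$
Sp+\mathbb Ez-p=(\mathrm{Id}-S)(\varphi_t*p-p).
$$

The second derivatives of $p$ lie in $C^{\beta-2}$, so $\|\nabla^2(\varphi_t*p-p)\|_\infty\le Ct^{\beta-2}$. By (8), the last display is uniformly at most $Ch^2t^{\beta-2}$ in absolute value. In both cases, (1) shows that

$$
\mathsf b:=\mathbb E[q\mid\bar p]+\mathbb Ez-p\qquad\text{satisfies}\qquad\mathbb E\|\mathsf b\|_2^2\le C\rho_r. \tag{10}
$$

**Controlling the fluctuations:** For any $g$ with $|g|\le2$,

$$
\int g\,(q+z-p)=\int g\,\mathsf b+\sum_j\frac{\bar p_j\,(W_j-\mathbb E[W_j\mid\bar p])}{r-\mu_j}\int g\Lambda_j+\int g\,(z-\mathbb Ez). \tag{11}
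$$

We have $0\le W_j\le C\lambda^{-r}$ and $\mathbb E[W_j\mid\bar p]\le C$. Given $\bar p$, the terms of the middle sum are independent, centered and bounded by $Ch^d\lambda^{-r}=C/m$. Their variances total at most

$$
C\lambda^{-r}\sum_j h^d\int g^2\Lambda_j=C\|g\|_2^2/m .
$$

The last term in (11) is zero if $\beta\le2$. Otherwise it equals $n^{-1}\sum_iG(X_i)-P_1G$, where $G(y)=\int(g-S^*g)(x)\varphi_t(x-y)\,dx$. Young's inequality gives $\|G\|_\infty\le C$ and $\|G\|_2\le C\|g\|_2$.

Two applications of Bernstein's inequality now give, with probability at least $1-4e^{-s}$,

$$
\Big|\int g\,(q+z-p)\Big|\le C\big(\|\mathsf b\|_2+\sqrt{s/m}\big)\|g\|_2+Cs/m. \tag{12}
$$

**The risk bound:** Let $Z=\int(q+z)$. Off $E$ we have $Z\ge1/12$ and

$$
(\hat P-P_1)g=Z^{-1}\int(g-P_1g)(q+z-p).
$$

Applying (12) to $g-P_1g$ proves (7) with $B=\|\mathsf b\|_2+\mathbf 1_E$, since (7) is trivial when $B\ge1$. Lemma 4, (10) and (1) yield

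$$\mathrm{Risk}_{n,v}\le C(\rho_r+1/n+v/m)\le C\rho_r .$$

**The total variation bound:** Since $W_j\ge0$ and $\mu_j\le\lambda$, we have $q\ge(1-\frac1{r-\lambda})S\bar p$. Off $E$, it follows that

$$
d_{\rm TV}(\hat P,P_1)=\int\Big(p-\frac{q+z}Z\Big)_+\le\frac1{r-\lambda}+\|p-S\bar p\|_1+\|z\|_1+|Z-1| .
$$

The second term is at most $\|p-Sp\|_1+\|p-\bar p\|_1$, whose mean tends to zero. The third tends to zero, as shown above. Taking $g=1$ in (12) gives $\mathbb E|Z-1|\le C\sqrt{\rho_r}$. All of these bounds are uniform over $\mathcal H$, so $\mathrm{TV}_n\le1/r+o(1)$. ∎

### 6.4 Proof of Lemma 4

For $f\in\mathcal F$, put $g_y=\ell(y,f)-\ell(y,f^*)$. The loss is Lipschitz on $[1/10,9/10]$, so $|g_y|\le C$, and $\|g_y\|_2^2\le C\mathcal E(f)$ by (3).

Apply (7) to constant multiples of $g_1$ and $g_1^2$. The second application gives $\hat Pg_1^2\le C(\mathcal E(f)+\Delta_s^2)$. Next apply Bernstein's inequality to the majority sample, to the minority sample, and, conditionally on $\hat P$, to the synthetic sample. Each has size at least $m$.

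By a union bound, with probability at least $1-C2^ve^{-s}$,

$$
\big|\hat R(f)-\hat R(f^*)-\mathcal E(f)\big|\le C\big(\Delta_s\sqrt{\mathcal E(f)}+\Delta_s^2\big)\qquad\text{for all }f\in\mathcal F .
$$

Since $\hat R(\hat f)\le\hat R(f^*)$, on this event $\mathcal E(\hat f)\le C(B^2+s/m)$. Integrating the tail bound in $s$ proves the lemma. ∎

### 6.5 Proof of Corollary 1

The Cauchy–Schwarz inequality gives $\hat P(O)\le P_1(O)+\{\chi^2(\hat P;P_1)P_1(O)\}^{1/2}$. Hence $\mathrm{Copy}_n\to0$ under either hypothesis. For every $r\ge2$, Theorem 1 with $\varepsilon=1/r$ gives $\mathrm{Risk}_{n,1}\ge c_r\,n^{-2\beta/d-w_r}$ for large $n$. Since $w_r\to0$ as $r\to\infty$, the lower bound follows.

For the converse, $\rho_r=o(n^{-2\beta/d})$ for each fixed $r$. By Theorem 2, the collision sampler of order $r$ eventually has $\mathrm{TV}_n\le2/r$ and $\mathrm{Risk}_{n,1}\le n^{-2\beta/d}$. Let $r$ increase to infinity slowly enough with $n$. ∎
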